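# Learning, privacy, and computation: No efficient amplification of δ beyond subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy and confidence of a learning algorithm can be improved by generic polynomial-time procedures, and so can the parameter ε of differential privacy. The parameter δ can also be amplified, with a sample size logarithmic in 1/δ, but the known procedure is not efficient. Here we show, under a standard assumption on bilinear groups, that no efficient procedure exists, even for improper PAC learning. For every $k$ we build a concept class that has a polynomial-time $(\varepsilon,n^{-k})$-private learner, but no polynomial-time learner with negligible δ. On this class the sample complexity of efficient learning becomes linear in 1/δ, so plain subsampling is optimal up to a constant factor. A second construction shows that, for general statistical tasks and under subexponential assumptions, the barrier persists when the initial δ is already negligible.

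## I. Introduction

Learning and privacy are both quantified by error parameters, and a basic question about each parameter is whether a weak guarantee can be turned into a strong one. Boosting does this in polynomial time for the accuracy and confidence of a learner [1]. For $(\varepsilon,\delta)$-differential privacy [2], running an algorithm on a random subsample reduces ε in proportion to the additional data [3], [4].

The parameter δ is more delicate. It bounds the probability of an outright disclosure, so one usually wants it to be cryptographically small. Subsampling reduces it only linearly, whereas most private algorithms use a number of samples that grows with $\log(1/\delta)$. Bun, Livni and Moran [5] asked for an explicit way to amplify the privacy of a PAC learner. Bun et al. [6, Sec. 6.2] provided one for all statistical tasks with finitely many outputs, by passing through replicable algorithms. However, their transformation relies on correlated sampling and is not computationally efficient. The contrast with subsampling is also discussed in Ref. [7]. Efficient purification methods exist [8], but they start from a δ that is already very small relative to the output space. To our knowledge, it has remained open whether an efficient algorithm with, say, $\delta=n^{-10}$ always yields an efficient algorithm with negligible δ.

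Existing hardness results do not decide this question. The computational separation between privacy and replicability in Ref. [6] blocks only one route to amplification. Bun and Zhandry [9], and later Bun, Cohen and Desai [10], built efficiently learnable classes that are hard to learn privately, but these offer no private learner to start from. The barriers in Refs. [11], [12] concern pure privacy with a very small failure probability.

In this paper we answer the question in the negative. For each polynomial $K$ we construct a class whose efficient private learners need $\Theta(1/(K\delta))$ samples once δ is somewhat below $1/K$, while $O(\log(1/\delta))$ samples suffice without a time limit (Theorems 1 and 2). The lower bound holds for weak learners that output arbitrary circuits, and assumes only SXDH. As a by-product, we obtain the separations of Refs. [9], [10] without multilinear maps or obfuscation, for a class with mistake bound one. For general statistical tasks we remove the need for pairings and allow $K$ to be subexponential (Theorem 3).

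Our constructions build on several known ideas. Examples that serve as decryption keys for one another, certified by perfectly sound proofs, come from Ref. [9], and releasing a rerandomised record comes from Ref. [6]. The lower bound is a traitor-tracing argument [13], [14] with three types of keys, as in risky traitor tracing [15]. A hidden exceptional branch appears in all-but-one trapdoor functions [16] and in the occasionally extractable commitments of Ref. [17]. Our contribution is to combine these into a learning problem where leakage is rare on every dataset, and yet no efficient learner can avoid it.

Section II fixes the setting and the assumptions, Section III presents the constructions and results, and Section IV concludes. Complete proofs are given in the Appendices.

## II. Preliminaries

### A. Scenario

All objects are indexed by a security parameter λ, and our statements concern all sufficiently large λ. We write negl for a function that is $\lambda^{-\omega(1)}$. The efficient algorithms that we construct run in time polynomial in λ and in their sample size $n$, assuming exact sampling of uniform and Laplace variables. In lower bounds, *efficient* refers to any randomised circuit of size polynomial in λ.

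A *statistical task* is a family of distributions, each with a set of correct answers. An algorithm receives $n$ independent records from one of the distributions and must return a correct answer.

In PAC learning of a class $\mathcal C$, the records are pairs $(x,c(x))$, with $c\in\mathcal C$ and $x$ drawn from an arbitrary distribution. The answer may be any Boolean circuit $h$, and its error is $\mathbb P\{h(x)\ne c(x)\}$. A learner is *$(\alpha,\beta)$-accurate* if, for every concept and distribution, its error is at most α with probability at least $1-\beta$. It has *advantage* γ if its expected error is always at most $1/2-\gamma$.

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if

$$\mathbb P\{\mathcal A(S)\in E\}\le e^{\varepsilon}\,\mathbb P\{\mathcal A(S')\in E\}+\delta$$

for every event $E$ and all datasets $S,S'$ that differ in one record. As usual, this is required of all datasets, realisable or not.

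### B. Subsampling and stable selection

Running an $(\varepsilon,\delta)$-private algorithm on $n$ records chosen at random out of $kn$ gives an $(\varepsilon,\delta/k)$-private algorithm [4]. This is the benchmark for our results.

We also use *stable selection* (see e.g. [18]). This is an efficient $(\varepsilon,\delta)$-private algorithm that receives $t$ strings and returns one of them or nothing. If $t\ge C\varepsilon^{-1}\log(2/\beta\delta)$ for an absolute constant $C$, and two thirds of the strings coincide, it returns that string with probability at least $1-\beta$.

### C. Bilinear groups

For each λ we fix groups $G_1,G_2,G_T$ of prime order $q>2^\lambda$, with generators $g_1,g_2$ and a non-degenerate pairing $G_1\times G_2\to G_T$. Elements have unique representations, and group membership, group operations and the pairing are efficiently computable.

Vectors are rows over $\mathbb F=\mathbb F_q$, and $e_j$ is a standard basis vector. For a matrix $A$, we write $\operatorname{row}(A)$ for its row space and $[A]_i$ for the matrix with entries $g_i^{A_{jl}}$. For invertible $B$ we put $B^*=(B^{-1})^\top$, so that $\langle\xi B,\eta B^*\rangle=\langle\xi,\eta\rangle$. Known linear maps can be applied to $[A]_i$ efficiently. Given $[u]_1$ and $[v]_2$, the pairing tests whether $\langle u,v\rangle$ has a prescribed value.

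Let $\approx$ denote indistinguishability by polynomial-size circuits. The decisional Diffie–Hellman (DDH) assumption in a group states that $([a],[a'],[aa'])$ is indistinguishable from a uniform triple. The *SXDH assumption* is DDH in both $G_1$ and $G_2$. It has the following standard consequences.

* **(F1)** For uniform $r,z\in\mathbb F^p$ and $t\in\mathbb F$, with $p$ polynomial, $([r]_i,[tr]_i)\approx([r]_i,[z]_i)$. This follows by a hybrid argument.
* **(F2)** For uniform $a,\mu\in\mathbb F^9$, the matrix $[a^\top\mu]_i$ is indistinguishable from a uniform $9\times9$ matrix. This follows by applying (F1) to each column.
* **(F3)** There is a perfectly binding, computationally hiding commitment scheme: commit to each bit $w$ by $([a]_1,[a']_1,[aa'+w]_1)$.
* **(F4)** Every NP language has a non-interactive zero-knowledge proof system with perfect completeness and perfect soundness [19]. That is, under every reference string that the setup algorithm can output, honest proofs are accepted and false statements have no accepted proof. Moreover, an efficient simulator can generate a reference string and then proofs, without witnesses. For polynomially many true statements, these are jointly indistinguishable from real ones.

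Since adversaries are non-uniform, a single negligible function bounds all the steps of each hybrid argument below.

## III. The cost of a small δ for efficient algorithms

### A. A concept class with rare and undetectable leakage

Fix a polynomial $K=K(\lambda)\ge1$. Each positive example will carry $K$ keys, any one of which evaluates the target concept. For every dataset, all but 18 of the keys of an example can be rerandomised perfectly. An efficient learner cannot tell which ones are the exceptions.

A *frame* is a tuple $F=([R_b]_1,[W_b]_2)_{b=1}^K$, with $R_b,W_b\in\mathbb F^{9\times19}$, that satisfies two conditions:

1. $R_bW_b^\top=0$ for every $b$.
2. There are matrices $M,M'$ such that, for every $b$, the first nine columns of $R_b$ form $M+bI$ and those of $W_b$ form $M'+bI$.

Block $b$ is *regular* if $R_b$ and $W_b$ both have rank 9. A *point* of $F$ is a tuple $z=([u_b]_1,[v_b]_2)_{b=1}^K$, with $u_b,v_b\in\mathbb F^{19}$, such that

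$$u_bW_b^\top=0,\qquad R_bv_b^\top=0,\qquad\langle u_b,v_b\rangle=1\qquad\text{for every }b.$$

All the conditions that define frames and points can be checked efficiently.

A *header* $H=(F,\mathrm{com},\mathrm{crs})$ consists of a frame, a commitment and a reference string. An instance $x=(H,z,\pi)$ is *well formed* if $H$ is a header, $z$ is a point of $F$, and π is accepted under crs as a proof of the following NP statement:

$$\mathrm{com}\text{ is a commitment to vectors }v_1^\circ,\dots,v_K^\circ\in\mathbb F^{19}\text{ with }\langle u_1,v_1^\circ\rangle=\dots=\langle u_K,v_K^\circ\rangle.\tag{1}$$

For $v\in\mathbb F^{19}$, let $h_{H,b,v}$ be the function that accepts exactly the well-formed instances with header $H$ and $\langle u_b,v\rangle=1$. A circuit for it can be computed from $(H,b,[v]_2)$.

Call a header *honest* if all its blocks are regular, crs is a possible output of the setup algorithm, and com is a commitment to vectors with $R_b(v_b^\circ)^\top=0$ for every $b$. These vectors are determined by $H$. Our concept class is

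$$\mathcal C_K=\{c_H: H\text{ is honest}\},\qquad c_H=h_{H,1,v_1^\circ}.$$

Its members are pairwise disjoint sets with polynomial-size circuits.

**Lemma 1.** *The following hold.*

1. *Every frame has at most 18 blocks that are not regular.*
2. *Let $b$ be regular, let $z$ be a point, and suppose $R_bv^\top=0$. Then $\langle u_b,v\rangle=1$ if and only if $v\in v_b+\operatorname{row}(W_b)$.*
3. *If $H$ is honest and $c_H$ accepts $(H,z,\pi)$, then $h_{H,b,v}=c_H$ for every $b$ and every $v\in v_b+\operatorname{row}(W_b)$.*

*Proof.* See Appendix A. ∎

Our first result describes how this class can be learned.

**Theorem 1.** *Let $\alpha,\beta,\varepsilon,\delta\in(0,1]$. The class $\mathcal C_K$ has:*

1. *an efficient online learner that makes at most one mistake;*
2. *an efficient $(\alpha,\beta)$-accurate, $(\varepsilon,\delta)$-private learner with*
$$n=O\!\left(\frac1\alpha\left[\frac1{\varepsilon\beta}+\frac{\log(1/\delta)}\varepsilon+\frac1{K\delta}\right]\right);\tag{2}$$
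3. *a computationally unrestricted learner with the same guarantees and $n=O(\log(2/\beta\delta)/(\alpha\varepsilon))$.*

*Proof.* The efficient private learner picks a random positive example and a random block. It checks, with noise, that many examples agree with the chosen key, and then releases a rerandomisation of that key. A given record is exposed only if it is picked together with an irregular block, or if the noise is unusually large. The details are in Appendix B. ∎

The last term in (2) is harmless for $\delta\ge1/K$. Our main result is that no efficient learner can remove it.

**Theorem 2.** *Assume SXDH. Let $\mathcal A$ be an efficient learner for $\mathcal C_K$ with $n$ samples and advantage $\gamma\ge1/\mathrm{poly}(\lambda)$. If $\mathcal A$ is $(\varepsilon,\delta)$-private with $\varepsilon=O(\log\lambda)$, then*

$$\delta\ge\frac{\gamma}{2Kn}.$$

*Proof.* First, one turns a positive test instance into a negative one block by block, and finds a block that accounts for a $1/K$ share of the advantage. Then, one makes that block irregular, which the learner cannot notice. This frees hidden coordinates, with which a $1/n$ share of the remaining advantage can be attributed to a single example. Finally, one shows that this share disappears when the example is replaced. The full argument is in Appendix C. ∎

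The test that violates privacy is itself a polynomial-size circuit. Hence the bound also holds if privacy is required only against efficient observers.

### B. Consequences for amplification, replicability and online learning

Together, the two theorems settle the amplification question.

**Corollary 1 (No efficient amplification).** *Assume SXDH, and fix constants $\alpha,\beta\in(0,0.1]$ and $\varepsilon\in(0,1]$.*

1. *For every $k\in\mathbb N$, some class has an efficient $(\alpha,\beta)$-accurate, $(\varepsilon,n^{-k})$-private learner with $n=\lambda$, but has no efficient $(O(\log\lambda),\mathrm{negl})$-private learner with inverse-polynomial advantage.*
2. *For $K\ge3$ and every inverse-polynomial $\delta\le1/(K\ln K)$, the sample complexity of efficient $(\alpha,\beta)$-accurate, $(\varepsilon,\delta)$-private learning of $\mathcal C_K$ is $\Theta(1/(K\delta))$.*

*Proof.* See Appendix D. ∎

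In the range covered by the second statement, dividing δ by any polynomial factor multiplies the sample complexity by the same factor, up to a constant. This is exactly the cost of subsampling. Since the corollary concerns all efficient learners, it also excludes amplifiers that inspect the code of the original algorithm.

The construction also separates other notions of learnability. Following Ref. [20], call a learner *replicable* if two runs with the same coins on independent samples return the same circuit with probability at least 0.99.

**Corollary 2.** *Assume SXDH.*

1. *No class $\mathcal C_K$ has an efficient replicable $(0.1,0.1)$-accurate learner.*
2. *The class $\mathcal C_1$ has an efficient online learner with mistake bound one, but no efficient $(O(\log\lambda),o(1/n))$-private learner with constant advantage.*

*Proof.* See Appendix D. ∎

The first statement extends the separation between efficient privacy and replicability [6] from an encryption task to PAC learning, for any fixed inverse-polynomial δ. The second gives the separations of Refs. [9], [10] from the polynomial hardness of SXDH alone.

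### C. Starting from a negligible δ

Instances of $\mathcal C_K$ have length at least $K$, so $K$ must be polynomial. One might therefore hope that amplification becomes possible once δ is negligible. For general statistical tasks this also fails.

**Theorem 3.** *Let $K=K(\lambda)\le2^{\lambda/2}$ be efficiently computable. Consider a group as in Section II-C, with no pairing required, and a signature scheme. Assume that every efficient adversary has DDH advantage and chosen-message forging probability at most $\mathrm{negl}/K$. Then there is a statistical task with the following properties, for all $\beta,\varepsilon,\delta\in(0,1]$ in parts 1 and 2.*

1. *An efficient $(\varepsilon,\delta)$-private algorithm solves it with probability $1-\beta$, using the number of samples in (2) with $\alpha=1$.*
2. *An unrestricted algorithm does so with $O(\log(2/\beta\delta)/\varepsilon)$ samples.*
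3. *Every efficient $(O(\log\lambda),\delta)$-private algorithm with $n$ samples and success probability $\gamma\ge1/\mathrm{poly}(\lambda)$ has $\delta\ge\gamma/(2Kn)$.*

*Proof.* See Appendix E. ∎

For polynomial $K$, the hypothesis follows from DDH alone, because one-way functions imply signatures [21]. For $K=2^{\lambda^c}$ with a small enough $c>0$, it follows from subexponential security. In that case the task is efficiently solvable with $\delta=2^{-\lambda^c}$, but not with any δ that is smaller by a superpolynomial factor.

## IV. Conclusion

We have shown that the logarithmic dependence on $1/\delta$, which is always attainable statistically, cannot always be attained in polynomial time. Under SXDH, subsampling is an optimal efficient amplifier for a class that a single positive example suffices to learn exactly.

The lower bounds are conditional. This is to be expected, since the inefficient step in Ref. [6] becomes efficient when one-way functions can be inverted. Two questions remain: whether one-way functions suffice for the separation, and whether the superpolynomial values of $K$ in Theorem 3 can be reached by a PAC learning problem.

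## Appendix A: Proof of Lemma 1

If $R_b$ has rank below 9, then $-b$ is an eigenvalue of $M$. Since $K<q$, this happens for at most nine values of $b$. The same holds for $W_b$, which proves part 1.

For part 2, the space $\{v:R_bv^\top=0\}$ has dimension 10. It contains $v_b$ and the nine-dimensional space $\operatorname{row}(W_b)$. The functional $\langle u_b,\cdot\rangle$ vanishes on $\operatorname{row}(W_b)$ and equals 1 at $v_b$. Its kernel within this space is therefore exactly $\operatorname{row}(W_b)$, and the claim follows.

For part 3, perfect soundness and binding give $\langle u_b,v_b^\circ\rangle=1$ for every $b$. By part 2, $v_b^\circ$ and $v$ lie in the same coset of $\operatorname{row}(W_b)$. Take any well-formed instance with header $H$, and denote its vectors in $G_1$ by $u_b'$. Using $u_b'W_b^\top=0$ and then (1),

$$\langle u_b',v\rangle=\langle u_b',v_b^\circ\rangle=\langle u_1',v_1^\circ\rangle.$$

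Hence $h_{H,b,v}$ and $c_H$ agree on this instance. Both reject all other instances. ∎

## Appendix B: Proof of Theorem 1

For part 1, predict 0 until the first mistake. That mistake provides a positive example, from which Lemma 1 gives a circuit for the target.

For part 2, we apply Lemma 2 (stated below) with the following choices.

* A record is usable if its instance is well formed and its label is 1.
* The default output is the zero circuit.
* For a usable $x=(H,z,\pi)$, the set $N_b(x)$ consists of the usable $x'$ with header $H$ and $\langle u_b,v_b'\rangle=1$.
* $Q_b(x)$ is the law of the circuit computed from $(H,b,[v_b+\rho W_b]_2)$, with ρ uniform in $\mathbb F^9$.

Suppose that block $b$ of $H$ is regular. By Lemma 1, $x'\in N_b(x)$ means that $x'$ has the same header and the same coset $v_b+\operatorname{row}(W_b)$ as $x$. This is an equivalence relation, and $Q_b$ depends only on the header and the coset. Hence regular blocks are safe, and at most 18 blocks are unsafe for each record. Lemma 2 then gives privacy.

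On a realisable sample, the usable records are the positive ones. By Lemma 1, they are all related to each other in every block, and every draw from $Q_b(x)$ computes the target. Take $t$ as in Lemma 2 and $n=\lceil2t/\alpha\rceil$. If the positive instances have mass at most α, then both possible outputs are accurate. Otherwise, a Chernoff bound gives at least $t$ positive examples except with probability $e^{-t/4}\le\beta/2$. In that case the learner returns the target except with probability $\beta/2$.

For part 3, take $t=\Theta(\varepsilon^{-1}\log(2/\beta\delta))$ and again $n=\lceil2t/\alpha\rceil$. Apply stable selection to the headers of the first $t$ positive examples, padded with blanks and randomly ordered. Changing one record changes at most one element of this multiset, so the selection is private. If an honest header $H$ is released, find $c_H$ by exhaustive search. Otherwise return zero. Accuracy follows from the same two cases as above. ∎

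**Lemma 2.** *Let $U$ be an efficiently recognisable set of usable records, and let $y_0$ be a default output. For $x\in U$ and $b\in\{1,\dots,K\}$, let $N_b(x)\subseteq U$ be efficiently recognisable and let $Q_b(x)$ be an efficiently samplable distribution. Call $b$ safe for $x$ if every $x'\in N_b(x)$ has $N_b(x')=N_b(x)$ and $Q_b(x')=Q_b(x)$. Suppose that at most 18 values of $b$ are unsafe for each $x$, and put*

$$t=\left\lceil\max\left\{\frac{12}{\varepsilon\beta},\ \frac8\varepsilon\ln\frac2\delta,\ \frac{36}{K\delta}\right\}\right\rceil.$$

*Then there is an efficient $(\varepsilon,\delta)$-private algorithm that returns either $y_0$ or a draw from $Q_b(x)$, for some $b$ and some usable input record $x$. If the input has at least $t$ usable records, and $x'\in N_b(x)$ for all such records $x,x'$ and all $b$, then the second case has probability at least $1-\beta/2$.*

*Proof.* Put $r=\lceil2/\varepsilon\rceil$, so that $r\le\beta t/4$. The algorithm proceeds as follows.

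1. List the first $t$ usable records, padding with blanks if there are fewer. Append $r$ further blanks.
2. Choose an entry $x$ of the list and a value $b$, uniformly and independently. If $x$ is blank, return $y_0$.
3. Count the entries that belong to $N_b(x)$ and add Laplace noise of scale $2/\varepsilon$. If the result exceeds $t/2$, return a draw from $Q_b(x)$. Otherwise return $y_0$.

Under the last hypothesis of the lemma, a blank is chosen with probability at most $\beta/4$. Otherwise the count is $t$, and the test fails with probability $\frac12e^{-\varepsilon t/4}\le\beta/4$.

For privacy, neighbouring inputs give lists of the form $D\cup\{x\}$ and $D\cup\{x'\}$ as multisets, where $D$ contains at least $r$ blanks. Fix an event $E$. Let $\mu_{j,b}$ and $\mu'_{j,b}$ be its probabilities under the two lists, given that entry $j$ and value $b$ are chosen. For $j\in D$ the two counts differ by at most one, so $\mu_{j,b}\le e^{\varepsilon/2}\mu'_{j,b}$.

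We claim that, whenever $x$ is blank or $b$ is safe for $x$,

$$\mu_{x,b}\le\frac1r\sum_{j\in D}\mu_{j,b}+\frac\delta2.\tag{3}$$

If $x$ is blank, it behaves exactly as the $r$ blanks in $D$. If at least $r$ entries of $D$ lie in $N_b(x)$, then safety gives $\mu_{j,b}=\mu_{x,b}$ for each of them. In the remaining case the count for $x$ is at most $r\le t/4$. Then $x$ behaves as a blank except with probability $e^{-\varepsilon t/8}\le\delta/2$. This proves (3).

Using $\mu_{x,b}\le1$ for the unsafe values of $b$, the probability of $E$ under the first list is at most

$$\frac{1+1/r}{K(t+r)}\sum_b\sum_{j\in D}\mu_{j,b}+\frac\delta2+\frac{18}{Kt}\ \le\ \frac{e^\varepsilon}{K(t+r)}\sum_b\sum_{j\in D}\mu'_{j,b}+\delta.$$

The right-hand side is at most $e^\varepsilon$ times the probability of $E$ under the second list, plus δ. ∎

## Appendix C: Proof of Theorem 2

We use encodings in dual bases, as in function-hiding inner-product encryption [22], [23], [24]. Let $B$ be uniform in $GL_{19}(\mathbb F)$. The *left encoding* of $\xi\in\mathbb F^{17}$ and the *right encoding* of $\eta\in\mathbb F^{17}$ are

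$$[(\xi,\omega,0)B]_1\qquad\text{and}\qquad[(\eta,0,\omega')B^*]_2,$$

where the *pads* $\omega,\omega'\in\mathbb F$ are uniform and fresh for each encoding. Shorter vectors are first extended by zeros to length 17. The two properties that we need are Lemmas 3 and 4, proved at the end of this appendix. Throughout, we disregard events of total probability $O(K/q)$, such as a uniform square matrix being singular.

**Step 1: a hard distribution.** Given $9\times9$ matrices $[A]_1$ and $[A']_2$, the procedure Gen samples a uniform $B\in GL_{19}(\mathbb F)$. Let $u^\circ$ and $v^\circ$ be the first rows of $B$ and $B^*$. Let $P$ consist of rows 2–10 of $B$, and $P'$ of rows 11–19 of $B^*$. Denoting their first nine columns by $P_0$ and $P_0'$, set

$$R=AP_0^{-1}P,\qquad W=A'(P_0')^{-1}P'.$$

Gen returns $([R]_1,[W]_2,u^\circ,v^\circ)$. The first nine columns of $R$ and $W$ are $A$ and $A'$. By duality, $RW^\top=0$, $u^\circ W^\top=0$, $R(v^\circ)^\top=0$ and $\langle u^\circ,v^\circ\rangle=1$. A *component of sign* $s\in\{\pm1\}$ is a pair

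$$\big([su^\circ+\rho R]_1,\ [sv^\circ+\rho'W]_2\big),$$

with fresh uniform $\rho,\rho'\in\mathbb F^9$. None of this requires the discrete logarithms of $[A]_1$ or $[A']_2$.

Choose $M,M'$ uniformly, and generate block $b$ by an independent run of Gen on $([M+bI]_1,[M'+bI]_2)$. Commit to the vectors $v_b^\circ$ and sample a reference string. This gives an honest header $H$.

To sample an instance, choose a uniform sign $s$, take a component of sign $s$ in every block, and attach a proof of (1). Since $\langle u_b,v_b^\circ\rangle=s$ for all $b$, the instance is well formed and its label under $c_H$ is $(1+s)/2$.

Let $h$ be the output of $\mathcal A$ on $n$ such examples, with signs $s_1,\dots,s_n$. By the definition of advantage, the probability that $h$ accepts a fresh positive instance exceeds the probability that it accepts a fresh negative one by at least $2\gamma$.

**Step 2: choosing a block.** Replace the reference string and all proofs by simulated ones, and then replace com by a commitment to zeros. By (F4) and (F3), both acceptance probabilities change negligibly. From now on, every tuple of $K$ components is turned into an instance by attaching the header and a simulated proof, whether or not (1) holds.

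For $0\le b\le K$, let $p_b$ be the probability that $h$ accepts a fresh instance with sign $-1$ in blocks $1,\dots,b$ and sign $+1$ in the others. Then $p_0-p_K\ge2\gamma-\mathrm{negl}$. Hence some block $b^*$ satisfies

$$p_{b^*-1}-p_{b^*}\ge\frac{2\gamma}K-\mathrm{negl}.\tag{4}$$

Fix $b^*$. All test instances below have sign $-1$ in the blocks before $b^*$ and sign $+1$ in those after it.

**Step 3: making the block irregular.** Replace the uniform matrices $M+b^*I$ and $M'+b^*I$ by $a^\top\mu$ and $a'^\top\mu'$, with $a,\mu,a',\mu'$ independent and uniform in $\mathbb F^9$. The experiment uses these matrices only through their group encodings, so (F2) preserves (4).

By Lemma 3, we may now generate block $b^*$ from encodings under one uniform basis $B$. The rows of $[R_{b^*}]_1$ are left encodings of zero, and those of $[W_{b^*}]_2$ are right encodings of zero. A component of sign $s$ is a left and a right encoding of $se_1$.

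The rest of the experiment can be run efficiently from these encodings. Indeed, their first nine columns determine $[M]_1$ and $[M']_2$, and Gen then produces the other blocks. We may thus condition on the signs $s_j$ and apply Lemma 4 to block $b^*$.

**Step 4: choosing an example.** Split $\mathbb F^8$ into parts of lengths $1,3,3,1$. In block $b^*$ we use two new kinds of components:

| Component | Left vector | Right vector |
|---|---|---|
| Example of sign $s$ and type $\tau\in\{1,2,3\}$ | $s\,(1,e_\tau,0,0)$ | $s\,(1,0,e_\tau,0)$ |
| Probe with pattern $\sigma\in\{\pm1\}^3$ | $(0,0,\sigma,1)$ | $(0,\sigma,0,1)$ |

The inner product of a left vector and a right vector is

* $ss'$ for examples of signs $s$ and $s'$;
* $s\sigma_\tau$ for an example and a probe, in either order;
* $1$ for any two probes, equal or not.

For $1\le i\le n$, let $S_i$ be the dataset in which example $j$ has type 1 if $j<i$, type 2 if $j=i$, and type 3 if $j>i$. Its signs, labels and other blocks are as before. Put

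$$\sigma^+=(-1,+1,+1),\qquad\sigma^-=(-1,-1,+1),$$

and let $p_i^\pm$ be the probability that $\mathcal A(S_i)$ accepts a fresh probe with pattern $\sigma^\pm$.

In the experiments that define $p_i^-$ and $p_{i+1}^+$, the probe has inner product $-s_j$ with example $j$ for $j\le i$, and $+s_j$ for $j>i$. All other inner products also agree. By Lemma 4, $|p_i^--p_{i+1}^+|\le\mathrm{negl}$.

For $p_1^+$, the probe has inner product $+s_j$ with every example, exactly as an ordinary component of sign $+1$ does. For $p_n^-$, it has inner product $-s_j$ with every example. Lemma 4 therefore gives $|p_1^+-p_{b^*-1}|\le\mathrm{negl}$ and $|p_n^--p_{b^*}|\le\mathrm{negl}$.

Summing over $i$ and using (4), we find an index $i$ such that

$$p_i^+-p_i^-\ge2\theta-\mathrm{negl},\qquad\theta=\frac\gamma{Kn}.\tag{5}$$

**Step 5: violating privacy.** Let $S=S_i$. Obtain $S'$ from $S$ by regenerating example $i$ with type 1, keeping the header and all other records. Then $S$ and $S'$ are neighbours.

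Consider the following test on a circuit $h$. Draw $\lceil\lambda/\theta^2\rceil$ fresh probes with each of the patterns $\sigma^+$ and $\sigma^-$. The test *fires* if the fraction that $h$ accepts in the first group exceeds the fraction in the second by at least $\theta/2$.

Let $J\in[-1,1]$ be the mean of this difference, conditional on $h$, the header and the secret keys used to generate probes. By Hoeffding's inequality, a deviation of $\theta/2$ from $J$ in a given direction has probability at most $e^{-\lambda/8}$.

For $h=\mathcal A(S)$, the expectation of $J$ is the left-hand side of (5). Since $\mathbb E\{J\}\le\theta+\mathbb P\{J\ge\theta\}$, the test fires with probability at least $\theta-\mathrm{negl}$.

The dataset $S'$ has no example of type 2, so replacing every $\sigma^-$ probe by a $\sigma^+$ probe changes no inner product. The probes are generated independently of $h$, and there are polynomially many. By Lemma 4, the replacement has a negligible effect on the probability that the test fires on $\mathcal A(S')$. After the replacement $J=0$, so this probability is negligible.

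Finally, condition on $S$, $S'$ and the probes, apply the definition of privacy, and average. This gives

$$\theta-\mathrm{negl}\le e^\varepsilon\,\mathrm{negl}+\delta.$$

As $e^\varepsilon$ and $1/\theta$ are polynomially bounded, $\delta\ge\theta/2$ for large λ. ∎

**Lemma 3.** *Run Gen with $A=a^\top\mu$ and $A'=a'^\top\mu'$, where $a,\mu,a',\mu'\in\mathbb F^9$ are independent and uniform. Draw any number of components with prescribed signs. Up to statistical distance $O(1/q)$, the results are jointly distributed as encodings under one uniform basis: the rows of $[R]_1$ and $[W]_2$ are left and right encodings of zero, and a component of sign $s$ is a left and a right encoding of $se_1$.*

*Proof.* Put $\nu=\mu P_0^{-1}$ and $\nu'=\mu'(P_0')^{-1}$. These vectors are uniform and independent of $B$. Splitting $\mathbb F^{19}$ into parts of lengths $1,9,9$, let $f=(0,\nu,0)$ and $f'=(0,0,\nu')$. Then $R=a^\top fB$ and $W=a'^\top f'B^*$, and a component has exponents

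$$(se_1+\langle\rho,a\rangle f)B,\qquad(se_1+\langle\rho',a'\rangle f')B^*.$$

Except with probability $O(1/q)$, the vectors $a,a',\nu,\nu'$ are non-zero. The scalars $\langle\rho,a\rangle$ and $\langle\rho',a'\rangle$ are then uniform and independent.

Choose invertible $9\times9$ matrices $U,U'$ that have $\nu,\nu'$ respectively as a row. The matrix $\operatorname{diag}(1,U,U'^*)$ has dual $\operatorname{diag}(1,U^*,U')$. Permuting its rows gives an invertible $T$ with

$$e_1T=e_1,\qquad e_{18}T=f,\qquad e_1T^*=e_1,\qquad e_{19}T^*=f'.$$

All the vectors above are therefore encodings under the uniform basis $TB$. Their pads are the entries of $a,a'$ and the scalars $\langle\rho,a\rangle,\langle\rho',a'\rangle$. ∎

The next lemma is the standard function-hiding property, and its last step is the two-slot technique of Ref. [24]. We include a proof for our particular encoding.

**Lemma 4.** *Let $V(X,Y)$ denote the left encodings of the rows of $X$ together with the right encodings of the rows of $Y$, under one uniform basis. Assume SXDH. If $X,Y,X',Y'$ have eight columns and polynomially many rows, and $XY^\top=X'Y'^\top$, then $V(X,Y)\approx V(X',Y')$.*

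*Proof.* We first consider matrices with 17 columns, and write $\tilde X,\tilde Y$ for the 19-column matrices that include the pads. For any fixed invertible $T$, replacing $(\tilde X,\tilde Y)$ by $(\tilde XT,\tilde YT^*)$ leaves the distribution unchanged, because $TB$ is uniform.

Suppose that column $j$ of $Y$ is zero. Given a challenge $([r]_1,[z]_1)$ for (F1), use $r$ as column 18 of $\tilde X$, add $z$ to column $j$, and encode under a basis of our own choice.

If $z=tr$, we have added $t$ times column 18 to column $j$. The dual operation subtracts $t$ times column $j$ of $\tilde Y$ from its column 18, which changes nothing. The result is thus distributed as $V(X,Y)$. If $z$ is uniform, the result does not depend on column $j$ of $X$. Hence that column can be changed arbitrarily without detection.

Now suppose that $XY^\top=X'Y^\top$. Change basis in the first 17 coordinates so that the non-zero columns of $Y$ are linearly independent. Then $X$ and $X'$ agree in those columns, and the others can be changed one at a time. Thus $V(X,Y)\approx V(X',Y)$. Symmetrically, DDH in $G_2$ allows any change of $Y$ that preserves $XY^\top$.

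Finally, for matrices with eight columns we use two slots of length eight:

$$V\big((X,0),(Y,0)\big)\approx V\big((X,X'),(Y,0)\big)\approx V\big((X,X'),(0,Y')\big)\approx V\big((0,X'),(0,Y')\big).$$

Each step changes only one side and preserves all inner products. Swapping the two slots is a change of basis, so the last distribution is $V(X',Y')$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

For the first part of Corollary 1, take $K=\lambda^k$ and $\delta=\lambda^{-k}$. Then (2) is $O(\log\lambda)$, so $n=\lambda$ samples suffice. By Theorem 2, every efficient learner with inverse-polynomial advantage has a δ that is at least inverse polynomial.

For the second part, put $w=1/(K\delta)\ge\ln K$. Then $\ln(1/\delta)=\ln K+\ln w\le2w$, so (2) is $O(w)$. Conversely, an $(\alpha,\beta)$-accurate learner has advantage at least 0.3, so Theorem 2 gives $n\ge0.15\,w$.

For the first part of Corollary 2, we use the reduction of Refs. [25], [6]. Suppose that an efficient replicable $(0.1,0.1)$-accurate learner exists. By Markov's inequality, for at least 96% of its coin sequences some circuit is returned with probability at least $3/4$. This circuit has error above 0.1 for at most a fraction $0.1/(3/4)<0.14$ of the coin sequences.

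Run the learner with the same coins on $\Theta(\lambda)$ disjoint samples, and apply stable selection with $\varepsilon=1$ and $\beta=\delta=2^{-\lambda}$. Each record affects only one run, so the result is an efficient $(1,2^{-\lambda})$-private learner. Its expected error is at most $0.04+0.14+0.1+\mathrm{negl}<0.3$, which contradicts Theorem 2.

The second part is the case $K=1$ of Theorems 1 and 2. ∎

## Appendix E: Proof of Theorem 3

The task is to prove possession of a signed identifier, in the spirit of Ref. [26]. The proof system follows the approach of Ref. [17], using the oblivious transfer of Ref. [27] and the colouring protocol of Ref. [28].

**Locks.** A *lock* is any triple $\Lambda=([a],[a'],[a''])$ of group elements. Its *index* is $a''-aa'$ and its *trapdoor* is $a$. For $b,w\in\mathbb F$, define

$$\operatorname{Enc}_{\Lambda,b}(w)=\big([\rho+\rho'a'],\ [\rho a+\rho'(a''-b)+w]\big),$$

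with uniform coins $\rho,\rho'\in\mathbb F$. Strings are encrypted bit by bit.

If $b$ is not the index, the linear map applied to $(\rho,\rho')$ is invertible, and the ciphertext is uniform whatever the value of $w$. If $b$ is the index, subtracting $a$ times the first exponent from the second gives $[w]$. The trapdoor then decrypts bits and colours. Under DDH, a random lock with a prescribed index is indistinguishable from a uniform triple.

**The task.** For a verification key vk, the standard NP reductions give a graph with no isolated vertices and with edges numbered $1,\dots,m$. Valid pairs of an identifier in $\{0,1\}^\lambda$ and a signature can be efficiently converted into proper 3-colourings of this graph, and conversely. Put $\ell=\lambda m$.

A distribution of the task is specified by a signature key pair and locks $\Lambda_0,\dots,\Lambda_\ell$. The lock $\Lambda_0$ has index $b^*\in\{1,\dots,K\}$, and each other lock $\Lambda_l$ has index $k_l\in\{1,\dots,m\}$. A record consists of the header $(\mathrm{vk},\Lambda_0,\dots,\Lambda_\ell)$, a uniform identifier, and its signature.

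An answer consists of a value $b\in\{1,\dots,K\}$ and, for each round $l=1,\dots,\ell$, one ciphertext for each vertex and one encrypted string for each edge. It is *correct* if, in every round $l$, the string of edge $k_l$ decrypts under the trapdoor of $\Lambda_l$ to two distinct colours and their coins. With these coins, the colours must encrypt under $\operatorname{Enc}_{\Lambda_0,b}$ to the ciphertexts of the two endpoints.

**Upper bounds.** Call a record usable if its header has the required format and its signature is valid. Let $N_b(x)$ consist of the usable records with the same header as $x$.

To sample $Q_b(x)$, compute the colouring given by $x$. In each round $l$, permute the three colours at random and encrypt the colour of each vertex with $\operatorname{Enc}_{\Lambda_0,b}$. For each edge $k$, encrypt the colours and coins of its endpoints with $\operatorname{Enc}_{\Lambda_l,k}$. On records drawn from a distribution of the task, the resulting answer is always correct.

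Now take an arbitrary header, and any $b$ other than the index of $\Lambda_0$. In each round, all edge strings but at most one are uniform and independent of their contents. The exceptional string, if there is one, concerns a uniform pair of distinct colours. The ciphertexts of all other vertices are uniform. Hence $Q_b(x)$ depends only on the header, and at most one value of $b$ is unsafe. Lemma 2 gives part 1.

For part 2, release the header by stable selection, find a colouring by exhaustive search, and construct the answer as above.

**Lower bound.** Call a quantity *small* if it is at most $\mathrm{negl}/K$. Choose the keys and locks at random, with independent uniform indices $b^*,k_1,\dots,k_\ell$, and run the algorithm on $n$ records. The event $C$ that its answer is correct has probability at least γ.

Deciding $C$ does not require the trapdoor of $\Lambda_0$. Replacing $\Lambda_0$ by a uniform triple therefore changes both $\mathbb P\{C\}$ and $\mathbb P\{C,\,b=b^*\}$ by small amounts. After the replacement, $b^*$ is independent of $C$ and $b$. Hence, in the original experiment,

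$$\mathbb P\{C,\ b=b^*\}\ge\frac\gamma K-\text{small}.\tag{6}$$

Consider a tracer that decrypts all vertex ciphertexts with the trapdoor of $\Lambda_0$. If some round gives a proper colouring, it converts the first such colouring into a signed identifier. Otherwise it fails, and in each round $l$ we let $f_l$ be the first edge whose endpoints do not decrypt to two distinct colours.

If $C$ holds and $b=b^*$, decryption agrees with the opened colours. Failure of the tracer then implies that $k_l\ne f_l$ for every $l$. The event that the tracer fails and $k_l\ne f_l$ for all $l$ can be decided without the trapdoors of $\Lambda_1,\dots,\Lambda_\ell$. Once these locks are replaced by uniform triples, the indices $k_l$ are independent of the answer, and the event has probability at most $(1-1/m)^\ell\le e^{-\lambda}$. Its original probability is therefore small.

By (6), the tracer obtains a signed identifier with probability at least $\gamma/K-\text{small}$. By unforgeability, the probability that it obtains one outside the dataset is small. Hence, for some $i$, it returns the identifier of record $i$ with probability at least $\gamma/(Kn)-\text{small}$.

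If record $i$ is replaced by a fresh record, the original identifier is independent of the tracer's output, and is returned with probability at most $2^{-\lambda}$. Conditioning on the keys and both datasets, applying privacy and averaging gives

$$\frac\gamma{Kn}-\text{small}\le e^\varepsilon2^{-\lambda}+\delta.$$

Since $K\le2^{\lambda/2}$, the term $e^\varepsilon2^{-\lambda}$ is small. Therefore $\delta\ge\gamma/(2Kn)$ for large λ. ∎

## References

[1] R. Schapire, "The strength of weak learnability," *Machine Learning*, 1990.

[2] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[3] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[4] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," *NeurIPS*, 2018.

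[5] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," *FOCS*, 2020.

[6] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," *STOC*, 2023; arXiv:2303.12921.

[7] G. Blanc, W. Pires, and T. Pitassi, "Differential privacy from axioms," arXiv:2511.21876.

[8] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," arXiv:2503.21071.

[9] M. Bun and M. Zhandry, "Order-revealing encryption and the hardness of private learning," *TCC*, 2016.

[10] M. Bun, A. Cohen, and R. Desai, "Private PAC learning may be harder than online learning," *ALT*, 2024.

[11] K. Georgiev and S. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," *NeurIPS*, 2022.

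[12] M. Noivirt, J. Sorrell, and E. Tsfadia, "Computationally efficient replicable learning of parities and applications," arXiv:2602.09499.

[13] C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," *STOC*, 2009.

[14] D. Boneh, A. Sahai, and B. Waters, "Fully collusion resistant traitor tracing with short ciphertexts and private keys," *EUROCRYPT*, 2006.

[15] R. Goyal, V. Koppula, A. Russell, and B. Waters, "Risky traitor tracing and new differential privacy negative results," *CRYPTO*, 2018.

[16] C. Peikert and B. Waters, "Lossy trapdoor functions and their applications," *STOC*, 2008.

[17] Y. Kalai, D. Khurana, and A. Sahai, "Statistical witness indistinguishability (and more) in two messages," *EUROCRYPT*, 2018.

[18] M. Bun, K. Nissim, and U. Stemmer, "Simultaneous private learning of multiple concepts," *ITCS*, 2016.

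[19] J. Groth and A. Sahai, "Efficient noninteractive proof systems for bilinear groups," *SIAM J. Comput.*, 2012.

[20] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[21] J. Rompel, "One-way functions are necessary and sufficient for secure signatures," *STOC*, 1990.

[22] T. Okamoto and K. Takashima, "Fully secure functional encryption with general relations from the decisional linear assumption," *CRYPTO*, 2010.

[23] A. Bishop, A. Jain, and L. Kowalczyk, "Function-hiding inner product encryption," *ASIACRYPT*, 2015.

[24] H. Lin and V. Vaikuntanathan, "Indistinguishability obfuscation from DDH-like assumptions on constant-degree graded encodings," *FOCS*, 2016.

[25] B. Ghazi, R. Kumar, and P. Manurangsi, "User-level differentially private learning via correlated sampling," *NeurIPS*, 2021.

[26] M. Bun, Y.-H. Chen, and S. Vadhan, "Separating computational and statistical differential privacy in the client-server model," *TCC*, 2016.

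[27] M. Naor and B. Pinkas, "Efficient oblivious transfer protocols," *SODA*, 2001.

[28] O. Goldreich, S. Micali, and A. Wigderson, "Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems," *J. ACM*, 1991.
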